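# The Topology of Learnable Decision Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online gradient descent is known to learn a nonlinearly parametrized decision region under hypotheses which exclude spurious local minima and attractors at infinity. We determine when a class of regions can be parametrized so that these obstacles are absent for every target. Let the class be a compact analytic manifold $C$, and let $N\ge 12$. Such a parametrization, with $N$ parameters and isolated nondegenerate true parameters, exists if and only if a finite covering space of $C$ embeds in $\mathbb R^N$. If the true parameters may form manifolds, covering spaces are replaced by fibre bundles. The criterion involves neither the shapes of the regions nor the input density. Excluding saddle points as well requires $C$ itself to embed, which can nearly double the number of parameters. The examples include slabs and smoothed intersections of half spaces.

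**Keywords:** online learning; decision region; parametrization; local minimum; covering space; embedding.

**AMS Subject Classification:** 68T05, 57R40

## 1 Introduction

Blackmore, Williamson and Mareels [2] extended the perceptron algorithm to decision regions of the form $\{x:f(a,x)>0\}$, with $f$ nonlinear in the parameter $a$. Their convergence theorems assume that the averaged cost has no spurious local minima, and that its gradient flow does not leave the parameter set. They observed that one class of regions has many parametrizations, not all of which meet these assumptions. They closed by asking whether topology can explain which types of region are learnable.

In this paper we answer that question. Consider the parameters which describe members of the class. For a successful nondegenerate parametrization they form a fibre bundle over the class, embedded in the parameter space. Our main result is that this is the only obstruction: in dimension at least 12, every embedded bundle yields a parametrization for which the algorithm of [2] learns every target from almost every initial estimate.

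If the target were known, Morse theory would supply a suitable cost, as in the navigation functions of Koditschek and Rimon [11]. The difficulty is that one function $f$ must serve all targets, and the target enters the cost only through an average over labelled examples.

Several other ways around local minima have been studied. Congregational gradient descent [3] changes the algorithm, by running and restarting a population of estimates. Liang, Sun, Lee and Srikant [12] remove bad local minima with one extra neuron, but these may reappear as attractors at infinity [10]. Liang, Sun and Srikant [13] exclude both, using more neurons than training examples. Abbe and Sandon [1] design networks which emulate learning algorithms from a prescribed initial point.

The closest topological work is that of Yarotsky [20] on underparametrized gradient flow, and of Chornomaz, Moran and Waknine [7] on convex reductions. Both derive lower bounds from the Borsuk–Ulam theorem. Boumal, Criscitiello and Rebjock [4] describe the possible minimizer sets of a single Polyak–Łojasiewicz function. The present analysis differs from this earlier work in the following ways.

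- It gives a necessary and sufficient condition for $N$ parameters to be enough.
- The algorithm is unchanged, and every target is represented exactly.
- One parametrization serves all targets and any prescribed compact family of positive input densities.
- It measures the price of excluding saddle points, and of insisting on isolated true parameters.

These are existence results, and we claim no bound on learning time.

Section 2 collects known results. Section 3 defines admissible parametrizations, and section 4 shows that they make the algorithm converge. Section 5 constructs a cost which locates the target approximately. Section 6 contains the main result (theorem 6.4). Its assumptions are discussed in section 7, examples are given in section 8, and section 9 lists open questions. Two analytic lemmas are proved in the appendix.

## 2 Notation and Known Results

The sample space $X$ is the closed unit ball of $\mathbb R^n$, $n\ge2$. Let $P$ be a nonempty set of positive continuous probability densities on $X$, compact in the uniform norm. For example, $P$ may consist of all densities whose logarithms obey a given Lipschitz bound. Fix $\kappa$ with $1/\kappa\le p\le\kappa$ for all $p\in P$.

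Unmarked integrals are over $X$, and regions differing by a null set are identified. A *closed* manifold is compact and has no boundary. The symbol $\nabla$ refers to the parameter, and $\nabla_x$ to the input.

**Definition 2.1** *A critical point of a $C^2$ function is a* trap *if its Hessian is positive semidefinite, and a* strict saddle *otherwise.*

A limit of traps of functions converging in $C^2$ is a trap. This gives the following *perturbation principle*. Let $E(\cdot,u)$ be $C^2$ functions on a compact set, depending continuously on $u$ in a compact space. If an open set of pairs $(\xi,u)$ contains all the traps, it still does so after any sufficiently small $C^2$ perturbation. The same holds for critical points and $C^1$ perturbations.

We use four standard results.

**Lemma 2.2 (Elimination of minima [15, §8])** *Let $W$ be a compact manifold with boundary $\partial_0W\sqcup\partial_1W$, every component of which meets $\partial_0W$. Take a smooth function near $\partial W$, without critical points, which equals 1 and increases inward on $\partial_0W$, and equals 2 and decreases inward on $\partial_1W$. It extends from a neighbourhood of $\partial W$ to a Morse function on $W$ without traps.*

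**Lemma 2.3 (Disc theorem [17])** *In a connected manifold of dimension at least two, take two finite lists of the same length, each consisting of disjoint smooth closed balls. Some diffeomorphism carries the first list to the second, in order.*

**Lemma 2.4 (Analytic approximation and extension [6, 9])** *Let a closed $C^1$ submanifold $M\subset\mathbb R^N$ have a $C^1$ submersion onto a closed analytic manifold. The submanifold and submersion can be approximated by analytic ones. If they are smooth, they can be made analytic by a diffeomorphism of $\mathbb R^N$ supported near $M$.*

*If $M$ is analytic, analytic functions on $M\times\mathbb R^n$ extend analytically to $\mathbb R^N\times\mathbb R^n$. Near any compact set, the ideal of $M$ is generated by finitely many global analytic functions.*

**Lemma 2.5 (Analytic gradient flows [14, 18])** *Every bounded gradient trajectory of an analytic function converges. The initial points of trajectories which converge to strict saddles form a null set.*

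Recall also that a submersion of a closed manifold onto a connected manifold is a fibre bundle. If the dimensions are equal, it is a finite covering.

## 3 The Parametrization

A smooth function of $x$ is *thin* if its zero set in $X$ has volume zero. It is *regular* if its gradient is nonzero on that zero set, and the zero set meets $\partial X$ in a set of surface measure zero.

Given labels $y:X\to\{-1,1\}$ and a density $p$, the *cost* of a smooth function $f(a,x)$ is

$$J(a)=\int\big(|f(a,x)|-y(x)f(a,x)\big)\,p(x)\,dx. \tag{1}$$

This is the function $J_0$ of [2]. If $f(a,\cdot)$ is thin, then $J(a)=0$ exactly when $a$ describes the target region. Such an $a$ is called a *true parameter*.

We need two smoothings of the absolute value:

$$\Psi_\varepsilon(v)=\frac2\pi\int_0^v\arctan\frac s\varepsilon\,ds,\qquad \Phi_\varepsilon(v)=\frac2\pi\Big(\varepsilon+v\arctan\frac v\varepsilon\Big).$$

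**Lemma 3.1** *Where $f(a,\cdot)$ is thin,*

$$\nabla J=\int(\operatorname{sgn}f-y)\,\nabla f\,p. \tag{2}$$

*On an open set of parameters where $f(a,\cdot)$ is regular, $J$ is $C^2$ and*

$$\nabla^2J=\int(\operatorname{sgn}f-y)\,\nabla^2f\,p+2\int_{X\cap\{f=0\}}\frac{\nabla f\,\nabla f^\top}{|\nabla_xf|}\,p. \tag{3}$$

*On the same set, for continuous $\psi$, the function $\int\psi\operatorname{sgn}f$ is $C^1$ and*

$$\nabla\int\psi\operatorname{sgn}f=2\int_{X\cap\{f=0\}}\frac{\psi\,\nabla f}{|\nabla_xf|}. \tag{4}$$

*Let $f_j\to f$ in $C^2$, $a_j\to a$, $y_j\to y$ in $L^1$, and $p_j\to p$ uniformly. The right side of (2) converges if $f(a,\cdot)$ is thin, and that of (3) converges if it is regular. The gradient and Hessian have the same limits if $|\cdot|$ in (1) is replaced by $\Psi_{\varepsilon_j}$ or $\Phi_{\varepsilon_j}$, with $\varepsilon_j\to0$.*

**Proof** See appendix. ∎

We now describe the regions to be learned. Let $C$ be a closed connected analytic manifold of dimension $m\ge1$. Let $f_0:C\times\mathbb R^n\to\mathbb R$ be analytic, with every $f_0(c,\cdot)$ regular. Write $\Sigma(c)$ for the subset of $X$ where $f_0(c,\cdot)>0$, and $y_c$ for its labels. Let $\Gamma(c)$ be the zero set of $f_0(c,\cdot)$ in the interior of $X$.

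**Definition 3.2** *A* class *consists of $C$, $f_0$, a nonempty compact set $B\subset C$ of targets, and a finite group $G$ of diffeomorphisms of $C$ preserving $f_0$ and $B$. For every $b\in B$ we require:*

1. *(identifiability) $\Sigma(c)=\Sigma(b)$ only if $c\in Gb$;*
2. *(nondegeneracy) for no nonzero tangent vector $v$ does $v\cdot\nabla f_0(b,\cdot)$ vanish identically on $\Gamma(b)$.*

*The class is* closed *if $B=C$ and $G$ is trivial.*

A closed class is thus a closed manifold of distinct regions, in which every direction of motion moves the decision boundary. The extra generality of $B$ and $G$ will accommodate the usual Euclidean families.

Write $u=(b,p)\in B\times P$, and let $\rho(c,u)$ be the cost of $f_0$ for the labels $y_b$. Its zero set is $Gb$, where its Hessian is positive definite by (3). There is a $\tau>0$ such that

$$\text{no }\rho(\cdot,u)\text{ has a critical value in }(0,\tau]. \tag{5}$$

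Indeed, let $c_j$ be critical for $u_j=(b_j,p_j)$, with values tending to zero. Along a subsequence, $u_j\to u$ and $c_j\to gb$ for some $g\in G$. Strict convexity near $gb$ then gives $c_j=gb_j$ for large $j$.

**Definition 3.3** *A* parametrization with $N$ parameters *consists of a compact convex body $A\subset\mathbb R^N$ and an analytic $f:\mathbb R^N\times\mathbb R^n\to\mathbb R$, with $f(a,\cdot)\not\equiv0$ for $a\in A$. It is* admissible with redundancy $q$ *if, for every $u\in B\times P$, $f(a,\cdot)$ is regular at each critical point of $J(\cdot,u)$ in $A$, and:*

*A1. The true parameters form a nonempty closed smooth $q$-dimensional manifold $Z(u)$, on which the Hessian has rank $N-q$.*

*A2. Every other critical point is a strict saddle.*

*A3. On $\partial A$, the vector $-\nabla J$ points into the interior of $A$.*

*It is* saddle free *if, in addition, each $J(\cdot,u)$ has just one critical point.*

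For $q=0$, A1 corresponds to the isolation and excitation assumptions C1 and C2 of [2]. Conditions A2 and A3 correspond to C3 and C4, and freedom from saddles corresponds to B2. Taking $q>0$ relaxes C1, as [2] proposed.

## 4 Online Learning

The algorithm of [2] is

$$a_{k+1}=a_k-\mu\,\nabla f(a_k,x_k)\Big(\frac2\pi\arctan\frac{f(a_k,x_k)}\varepsilon-y_b(x_k)\Big). \tag{6}$$

Call $(x_k)$ a *uniform $p$-covering* if, for every continuous $\psi$, the average of $\psi$ over $x_{k_0},\dots,x_{k_0+K-1}$ tends to $\int\psi p$ as $K\to\infty$, uniformly in $k_0$. The next result follows the averaging approach of [2].

**Theorem 4.1** *Let $f$ be admissible. Fix $u=(b,p)$, a uniform $p$-covering, and $\delta>0$. For every sufficiently small $\varepsilon$ and almost every $a_0\in A$, there is a $\mu_0>0$ such that, for $0<\mu<\mu_0$, the iterates (6) remain in $A$ and*

$$\limsup_{k\to\infty}\operatorname{dist}(a_k,Z(u))\le\delta.$$

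*If $f$ is saddle free, this holds for every interior point $a_0$.*

**Proof** By A1, choose $h>0$ so that $\{J\le h\}$ is interior to $A$, lies within $\delta$ of $Z(u)$, and contains no critical point outside $Z(u)$. Let $J_\varepsilon$ be (1) with $\Psi_\varepsilon$ in place of $|\cdot|$. It is analytic in $a$.

For small $\varepsilon$, lemma 3.1 shows that the flow of $-\nabla J_\varepsilon$ enters $A$ along $\partial A$, and strictly decreases $J$ on $\{h/4\le J\le h\}$. It also shows that $J_\varepsilon$ has no trap outside $\{J<h/4\}$. By lemma 2.5, almost every trajectory enters $\{J<h/4\}$. In the saddle free case every trajectory does. Moreover, trajectories starting in $\{J\le h/2\}$ remain there, and lie in $\{J\le h/4\}$ after a fixed time $T$.

The update direction in (6) is bounded, Lipschitz in $a$, and Riemann integrable in $x$. Its averages over long windows therefore converge to $-\nabla J_\varepsilon(a)$, uniformly in $a$ and $k_0$. Group the steps into windows and apply Gronwall's lemma. Over any fixed interval of the time $\mu k$, the iterates follow the flow with an error tending to zero with $\mu$, uniformly in the starting point and time.

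Hence the iterates reach $\{J\le h/2\}$. They then return to this set every $\lceil T/\mu\rceil$ steps, without leaving $\{J\le h\}$. ∎

## 5 Locating the Target

In this section we allow costs more general than (1). A *linear cost* on a manifold is a finite sum

$$E(\xi,u)=\sum_jE_j(\xi)\int\ell_j(x,y_b(x))\,p(x)\,dx,$$

with $E_j$ smooth and $\ell_j$ bounded and measurable. Its *integrand* is $\sum_jE_j\ell_j$. It is a *smooth linear cost* if the functions $\ell_j(\cdot,\pm1)$ are smooth. Every smooth function of $\xi$ alone is a linear cost.

We seek a linear cost whose traps reveal the target approximately. We first set up a finite local search, and then place it in a smooth landscape. Smooth encodings of discrete search are familiar from complexity theory [8]. The use of a Hessian to test quadratically many linear conditions follows the idea of Burer and Monteiro [5].

Given a finite partition of $X$ into cells, a *state* is a function $z:X\to[-1,1]$ which is constant on cells. For a fixed $\delta>0$, call $z$ *good for $u$* if $\operatorname{sgn}z\ne y_b$ on a set of $p$-probability at most $(1+\kappa)\delta$. Here $\operatorname{sgn}0=1$. The next lemma detects a state which is not good by only $m+1$ tests, however rich $P$ is.

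**Lemma 5.1** *For every $\delta>0$ there are a partition, a constant $c_1>0$, and states $w_0(z),\dots,w_m(z)$ assigned to each state $z$, with the following property. The numbers*

$$t_i(z,u)=\int(z-y_b)\,w_i(z)\,p$$

*satisfy $\max_i|t_i|\ge c_1$ whenever $z$ is not good for $u$.*

**Proof** Let $T\subset X^{m+1}$ consist of the tuples lying on a common zero set of some $f_0(c,\cdot)$. It is compact. By regularity it lies in the projection of a manifold of dimension

$$m+(m+1)(n-1)=(m+1)n-1,$$

so it is null. Choose a neighbourhood of $T$ of volume less than $\delta^{m+1}$. Partition $X$ by a grid so fine that every product of cells meeting $T$ lies in that neighbourhood. Discard null cells.

Let $Y=\{|z|\le1-\delta\}$. If $\operatorname{vol}Y\ge\delta$, some product of $m+1$ cells in $Y$ misses $T$. Let the $w_i$ be the indicators of these cells. For every target, one of the cells misses the zero set, and so has a constant label. For that cell, $|t_i|$ is at least $\delta/\kappa$ times its volume.

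If $\operatorname{vol}Y<\delta$, take every $w_i=\operatorname{sgn}z$. Then

$$t_i=2\int_{\{\operatorname{sgn}z\ne y_b\}}p-\int(1-|z|)\,p.$$

The last integral is at most $(1+\kappa)\delta$. Hence $t_i\ge\delta$ unless $z$ is good. ∎

**Lemma 5.2** *Let $W$ be a nonempty closed submanifold of positive codimension in a closed connected manifold $S$. Every linear cost on $W$ extends to a linear cost on $S$, all of whose traps are traps of the original cost on $W$.*

**Proof** Extend the cost so that it is constant on normal discs in a closed tubular neighbourhood of $W$. By lemma 2.2 there is a smooth $\varphi$ which equals the squared normal distance in this neighbourhood and has no traps elsewhere. Add $K\varphi$ to the cost. In the neighbourhood, all critical points lie on $W$. Outside it, the perturbation principle excludes traps for large $K$. ∎

**Theorem 5.3** *Let $d\ge2$ satisfy $d(d+1)/2\ge m+2$. Let $S$ be a closed manifold of dimension at least $2d+1$, and let $\varpi:S\to C$ be continuous and map each component onto $C$. There is a smooth linear cost $E$ on $S$ such that, for every $u$, each trap $\xi$ of $E(\cdot,u)$ satisfies $\rho(\varpi\xi,u)<\tau/2$.*

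**Proof** Apply lemma 5.1 with $\delta$ so small that

$$4\kappa^2(1+\kappa)\,\delta\,\max_{C\times X}|f_0|<\tau/4. \tag{7}$$

Put $V(z,u)=\int(z-y_b)^2p$.

*Step 1: finding a better state.* Choose linearly independent traceless symmetric $d\times d$ matrices $\Lambda_0,\dots,\Lambda_m$, whose operator norms sum to at most 1. For $\omega$ on the unit sphere $S^{d-1}$, set

$$w(z,\omega)=\sum_i(\omega^\top\Lambda_i\omega)\,w_i(z),\qquad Q_z(\omega,u)=\omega^\top\Big(\sum_it_i\Lambda_i\Big)\omega=\int(z-y_b)\,w(z,\omega)\,p.$$

Then $|w|\le1$, and $Q_z$ is 4-Lipschitz in $\omega$.

The traps of a quadratic form on a sphere are its global minima. A nonzero traceless form has a negative minimum. By compactness of $\{c_1\le\max|t_i|\le2\}$, there is an $h>0$ such that, whenever $z$ is not good for $u$, all traps of $Q_z$ satisfy

$$Q_z(\omega,u)<-2h. \tag{8}$$

By the perturbation principle, (8) also holds at the traps of all sufficiently small $C^2$ perturbations of $Q_z$.

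Cover $S^{d-1}$ by the interiors of finitely many smooth closed discs $D$ of diameter at most $h/4$. Arrange them in $d$ colours, so that discs of one colour are disjoint. Such a cover comes from a fine triangulation, with one colour for each dimension of simplex. Choose a point $\omega_D$ in each disc, and a finite set $\mathcal Z$ of states which is $h^2/8$-dense in the uniform norm.

For $z\in\mathcal Z$, define $z_D\in\mathcal Z$ by truncating $z+h\,w(z,\omega_D)$ to $[-1,1]$ and then rounding. If (8) holds somewhere on $D$, then $Q_z(\omega_D,u)<-h$, so the step lowers $V$ by at least $h^2$. Truncation does not increase $V$, and rounding adds at most $h^2/2$. Thus

$$V(z_D,u)\le V(z,u)-h^2/2. \tag{9}$$

*Step 2: separating the traps.* Let $\chi_1,\dots,\chi_d$ be a partition of unity subordinate to the colours. On $W=S^{d-1}\times S^{d-1}$ define

$$\widetilde Q_z(\omega,\zeta,u)=Q_z(\omega,u)-\eta_1\sum_j\Big(\chi_j(\omega)\zeta_j^2+\frac{\zeta_j^4}{4d}\Big).$$

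This is strictly concave in the variables $\zeta_j^2$, so at a trap $\zeta=\pm e_j$ for some $j$. The second order conditions there give

$$\chi_j(\omega)\ge\max_i\chi_i(\omega)-\frac1{2d}>0.$$

Hence all traps lie in the pairwise disjoint discs $D\times\{\pm e_j\}$, where $j$ is the colour of $D$. Take $\eta_1>0$ small. Then (9) holds whenever such a disc contains a trap and $z$ is not good.

*Step 3: linking the states.* Embed disjoint copies $W_z$ of $W$ in $S^{2d-1}$, one for each $z\in\mathcal Z$. Give $W_z$ the cost $V(z,u)+\eta_2\widetilde Q_z$, where $\eta_2>0$ and $\eta_2|\widetilde Q_z|<h^2/16$. Extend it by lemma 5.2 to a cost $E_1$ on $S^{2d-1}$. The traps of $E_1$ lie in finitely many disjoint discs $\Delta$, each labelled by a pair $(z,D)$.

Enclose each $\Delta$ in a smooth ball $O_\Delta$. Choose another ball $O'_\Delta$ around a point of $W_{z_D}$, so small that $E_1<V(z_D,u)+h^2/8$ on it for all $u$. All these balls can be taken disjoint. By lemma 2.3, some diffeomorphism $\Theta$ interchanges $O_\Delta$ and $O'_\Delta$ for every $\Delta$. For $s\in\mathbb R/\pi\mathbb Z$, put

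$$E_2(\xi,s,u)=E_1(\xi,u)\cos^2s+E_1(\Theta\xi,u)\sin^2s+\frac{h^2}4\sin^2s\cos^2s.$$

This is strictly concave in $\sin^2s$, so its traps have $s=0$ or $s=\pi/2$.

At a trap with $s=0$, the point $\xi$ is a trap of $E_1$, and

$$E_1(\Theta\xi,u)-E_1(\xi,u)\ge-h^2/4.$$

If the state labelling $\xi$ were not good, (9) would make the left side less than $-5h^2/16$. At $s=\pi/2$ the same argument applies with $\xi$ and $\Theta\xi$ interchanged. The traps of $E_2$ therefore lie in finitely many disjoint labelled discs, and a disc contains a trap for $u$ only if its state is good for $u$.

*Step 4: placing the discs.* Treat each component of $S$ separately. Since $S^{2d-1}\times S^1$ embeds in $\mathbb R^{2d+1}$, it embeds in that component. Extend $E_2$ by lemma 5.2.

Suppose a state $z$ is good for some $(b',p')$. If it is also good for $u=(b,p)$, then $y_b$ and $y_{b'}$ differ on a set of volume at most $2\kappa(1+\kappa)\delta$. By (7), $\rho(b',u)<\tau/4$. Hence $\rho(\cdot,u)<\tau/2$ on a neighbourhood of $b'$ which is the same for all such $u$.

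Use lemma 2.3 to move every disc labelled $z$ into the preimage of this neighbourhood under $\varpi$, simultaneously for all such $z$. The transported cost has the required property. Finally, approximate its $\ell_j$ in $L^1$ by smooth functions, and apply the perturbation principle. ∎

## 6 Existence of Admissible Parametrizations

We first design a convenient cost, which need not have the form (1), and then convert it into a parametrization.

Let $M\subset\mathbb R^N$ be a nonempty closed smooth submanifold with a smooth submersion $\varpi:M\to C$. Identify an open neighbourhood of $M$, called the *tube*, with a vector subbundle of $M\times\mathbb R^N$, such as the normal bundle. Write its points as $(\bar a,\nu)$, and put $r=|\nu|$. On the tube, $\rho$ means $\rho(\varpi\bar a,u)$.

**Definition 6.1** *A* blueprint *on a compact convex body $A$ is a function $L=\alpha\rho+F$ of the following kind. The function $\alpha(a)\ge0$ is smooth, equals 1 on $M$, and vanishes on $A$ outside a compact part of the tube. The term $F$ is a smooth linear cost whose integrand $\ell$ is nonnegative, and positive wherever $\alpha=0$. For some $r_0>0$, the set $\{r\le r_0\}$ is interior to $A$, and:*

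*D1. $\ell=0$ for $r\le r_0/2$. For $r\le r_0$, in suitable local orthonormal frames, $\alpha$ and $\ell$ depend only on $\nu$, and*
$$\alpha>0,\qquad \nu\cdot\partial_\nu\alpha>-\alpha,\qquad\nu\cdot\partial_\nu\ell\ge0.$$

*D2. Each critical point of each $L(\cdot,u)$ either has $\rho=0$ and $r<r_0$, or is a strict saddle lying on $M$ or outside $\{r\le r_0\}$.*

*D3. On $\partial A$, the vector $-\nabla L$ points into the interior of $A$, for every $u$.*

**Lemma 6.2** *If a blueprint exists, there is an admissible parametrization on $A$ with redundancy $\dim M-m$. Up to a diffeomorphism of $A$, its true parameters are $\varpi^{-1}(Gb)$. If every critical point of the blueprint has $\rho=0$ and $r<r_0$, there are no other critical points.*

**Proof** See appendix. ∎

### 6.1 Multiple True Parameters

In the next construction, an estimate with a large error is driven away from $M$. It reaches a shell on which the search of section 5 takes place. Once the search has made the error small, the radial force reverses and returns the estimate to $M$.

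**Theorem 6.3** *Consider any class, and let $N\ge12$. If a nonempty closed smooth $(m+q)$-dimensional submanifold of $\mathbb R^N$ submerses onto $C$, then the class has an admissible parametrization with $N$ parameters and redundancy $q$.*

**Proof** Let $M$ be a component of the submanifold. Since $M$ is closed, $m\le\dim M\le N-1$. The number $d=\lfloor N/2\rfloor-1$ satisfies

$$2d+1\le N-1,\qquad d(d+1)/2\ge N+1\ge m+2.$$

Each component of $S=\{r=1\}$ maps onto $C$, so theorem 5.3 supplies a cost $E$ on $S$. Add a constant to make its integrand nonnegative. Extend it to $r>0$ so that it is constant along rays.

Choose a smooth $R:[0,\infty)\to[0,\tau]$ which vanishes exactly on $[0,1/4]$, and satisfies $R'<0$ and $R>\tau/2$ on $[2,\infty)$. Choose a smooth nondecreasing $\chi$ which is 0 for $r\le1$ and 1 for $r\ge2$. Put

$$\alpha(r)=e^{-r^2},\qquad\gamma(r)=-\int_0^r\alpha'(s)R(s)\,ds,\qquad L^0=\alpha\rho+\gamma+\eta\chi E.$$

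Then

$$\partial_rL^0=-\alpha'(R-\rho)+\eta\chi'E. \tag{10}$$

*The region $r\le2$.* First take $\eta=0$. At a critical point $\nabla\rho=0$, so (5) gives $\rho=0$ or $\rho>\tau$. If $r>0$, then $\rho=R(r)$, which forces $\rho=0$ and $r\le1/4$. If $r=0$ and $\rho>0$, the Hessian in $\nu$ is $-2\rho I$, so the point is a strict saddle. Now fix $\eta>0$ so small that there are still no critical points on $1\le r\le2$.

*The region $r\ge2$.* At any critical point, (10) gives $\partial_r^2L^0=-\alpha'R'<0$. Thus there are no traps.

*The outer region.* It remains to stop trajectories escaping. By theorem 5.3 and the perturbation principle, there is an $r_1>2$ such that, for every $r\ge r_1$, all traps of $\eta E+\alpha(r)\rho$ on $S$ have $\rho<\tau/2$.

Let $A$ be a ball containing $\{r\le r_1+2\}$ in its interior. By lemma 2.2 there is a smooth $\varphi\ge0$ on $A$ with these properties:

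- it vanishes exactly on $\{r\le r_1\}$;
- it is an increasing function of $r$ on $r_1\le r\le r_1+1$;
- it has no traps on $A\setminus\{r<r_1+1\}$, and its gradient points strictly outward on $\partial A$.

Multiply $L^0$ by a cutoff which is 1 for $r\le r_1+1$ and 0 for $r\ge r_1+2$. Add $K\varphi$, and call the result $L$.

A trap of $L$ with $r_1\le r\le r_1+1$ is a trap of the restriction to its shell of constant $r$. It therefore has $\rho<\tau/2<R$. Then (10) gives $\partial_rL>0$, a contradiction. For large $K$, there are no traps further out, and D3 holds.

Thus $L$ is a blueprint with $r_0=1/2$, and lemma 6.2 applies. ∎

We can now prove the main result.

**Theorem 6.4** *Let $C$ be a closed class, $N\ge12$ and $q\ge0$. The following are equivalent:*

1. *The class has an admissible parametrization with $N$ parameters and redundancy $q$.*
2. *The total space of some smooth fibre bundle over $C$, with nonempty closed $q$-dimensional fibre, embeds smoothly in $\mathbb R^N$.*

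*In particular, an admissible parametrization with isolated true parameters exists if and only if a finite covering space of $C$ embeds in $\mathbb R^N$. Statement 1 implies statement 2 for every $N$.*

**Proof** Theorem 6.3 shows that 2 implies 1. For the converse, fix $p\in P$ and consider the compact set

$$Z=\{(a,b):a\in Z(b,p)\}.$$

Fix $b$ and a component $K$ of $Z(b,p)$. Take a small tubular neighbourhood of $K$ which meets no other component. There $\nabla J$ is jointly $C^1$ in the parameter and the target, by lemma 3.1.

For $b'$ near $b$, A1 makes $J(\cdot,b',p)$ strictly convex on each normal disc. By the implicit function theorem, its critical points on these discs form a section $K_{b'}$, which is $C^1$ jointly in the base point and $b'$. All true parameters for $b'$ in the neighbourhood lie on this section.

There is at least one such parameter. Indeed, $J(\cdot,b,p)$ vanishes on $K$ and is positive on the boundary of the neighbourhood. So $J(\cdot,b',p)$ has a local minimum inside, which is true by A2. By A1, the true parameters on $K_{b'}$ form a closed $q$-manifold. Since $K_{b'}$ is a connected $q$-manifold, they fill it.

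It follows that $Z$ is a closed $C^1$ manifold of dimension $m+q$, and that $Z\to C$ is a submersion.

The projection $Z\to A$ is injective, since a region determines its target $b$. To see that it is an immersion, let $(0,v)$ be tangent to $Z$. On $Z$ we have

$$\int\psi\operatorname{sgn}f(a,\cdot)=\int\psi\,y_b$$

for every smooth $\psi$. Differentiating by (4) shows that $v\cdot\nabla f_0(b,\cdot)$ vanishes on $\Gamma(b)$. Hence $v=0$.

Thus $Z$ embeds in $\mathbb R^N$. Lemma 2.4 makes the embedding and the submersion smooth, which gives 2. ∎

**Corollary 6.5** *Let $f_0$ be analytic on $\mathbb R^m\times\mathbb R^n$, and regular for all parameters in a closed ball $D$ centred at the origin. Let a finite group $G$ of orthogonal maps preserve $f_0$ and a nonempty compact set $B$ interior to $D$. Suppose conditions 1 and 2 of definition 3.2 hold within $D$. Then these targets have an admissible parametrization with isolated true parameters and $\max\{m+1,12\}$ parameters.*

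**Proof** Let $C\subset\mathbb R^{m+1}$ be the sphere which projects onto $D$. Pull $f_0$ and $B$ back to $C$, and adjoin the reflection in the last coordinate to $G$. This gives a class. Apply theorem 6.3 with $M=C$. ∎

### 6.2 Unique Critical Point

**Theorem 6.6** *If a closed class $C$ has a saddle free parametrization with $N$ parameters, then $C$ embeds in $\mathbb R^N$. If $P$ consists of the uniform density, every closed class has a saddle free parametrization with $2m+2$ parameters.*

**Proof** In the saddle free case, the covering $Z\to C$ in the proof of theorem 6.4 has one sheet. This proves the first assertion.

For the second, we use the method of moments. Put $e(b)=\int\psi\,y_b\,p$, where $\psi$ is smooth, vector valued and supported in the interior of $X$. The map $e$ is smooth. By (4), nondegeneracy and compactness, finitely many components make it an immersion. Finitely many more make it injective. Whitney's generic projection argument then gives an embedding $e:C\to\mathbb R^{2m+1}$ of the same form. We have a smooth linear cost

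$$E(z,b)=\int|z-y_b\psi|^2p=|z-e(b)|^2+\text{const}(b).$$

Take tube coordinates $(c,\nu')$ around $e(C)$, using finitely many charts and orthonormal frames. Let

$$Y_b=(c-b)\cdot\partial_c+\nu'\cdot\partial_{\nu'},\qquad O_b=\{\operatorname{dist}(c,b)\le r_0,\ |\nu'|\le r_0\}.$$

For a small $r_0<1$, convexity gives $Y_bE\ge0$ and $Y_b\rho\ge\rho$ on $O_b$, for every $b$.

Choose a smooth $\gamma_1(z)\ge0$ which vanishes exactly on $\{|\nu'|\le r_0/2\}$, is a convex function of $|\nu'|$ for $|\nu'|\le1$, and equals $|z|^2$ for large $z$. Let $\alpha_1\ge0$ be a cutoff equal to 1 for $|\nu'|\le1$ and supported in $\{|\nu'|\le2\}$. Put $\rho_*=\alpha_1\rho+\gamma_1$. Then $Y_b\rho_*\ge\rho_*$ on $O_b$. By compactness, there is a $\tau_*>0$ with $\{\rho_*\le\tau_*\}\subset O_b$ for all $b$.

Add a real parameter $s$, and set

$$L(z,s)=e^{-s}\rho_*+\int_0^se^{-v}R(v)\,dv+\eta\chi(s)E.$$

Here $\chi$ is as before. The smooth function $R$ vanishes exactly on $[-r_0/2,r_0/2]$, and has the sign of $s$ elsewhere. Make the remaining choices in this order.

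- Restrict $z$ to a ball so large that $z\cdot\partial_zL>0$ on its boundary.
- Choose $\eta>0$ with $\eta e^s\chi'E\le\tau_*/2$ on that ball.
- Choose $s_1\ge2$ so large that $s\ge s_1$ and $\partial_zL=0$ force $z\in O_b$.
- Require $R\le\tau_*/2$ for $s\le s_1$, and $R(s_1+1)>\max\rho_*$.

Let $A$ be the product of the ball and $[-1,s_1+1]$. Since

$$\partial_sL=e^{-s}(R-\rho_*)+\eta\chi'E, \tag{11}$$

condition D3 holds.

At a critical point with $s\le s_1$, (11) gives $\rho_*\le\tau_*$. Hence every critical point has $z\in O_b$. There $0=Y_bL\ge e^{-s}\rho_*$, so $c=b$ and $|\nu'|\le r_0/2$. Now (11) gives $|s|\le r_0/2$.

Take $M=e(C)\times\{0\}$ and $\nu=(\nu',s)$. All critical points have $\rho=0$ and $r<r_0$. Condition D1 follows from $|s|<1$ and the convexity of $\gamma_1$. Lemma 6.2 completes the proof. ∎

## 7 Assumptions of the Theory

### 7.1 The Number of Parameters

The restriction $N\ge12$ is used only to make room for theorem 5.3. Let $N(C)$ be the least dimension of a Euclidean space containing a finite cover of a closed class $C$. The least number of parameters with $q=0$ lies between $N(C)$ and $\max\{N(C),12\}$. Whitney's theorem gives $m+1\le N(C)\le2m$.

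### 7.2 The Inputs

Statement 2 of theorem 6.4 mentions neither $P$ nor $f_0$. Thus, for $N\ge12$, uncertainty about the density within a compact family costs no parameters. Diffeomorphic closed classes also have the same answer, however different their regions are. The parametrization itself does depend on $P$ and $f_0$.

### 7.3 Intermediate Estimates

Most parameters describe regions outside the class. For a closed class this is unavoidable, since the proof of theorem 6.4 shows that the true parameters form a manifold of positive codimension.

Our construction also involves a very large finite set of states. The theorems count adjustable parameters, and do not bound the effort needed to evaluate $f$.

## 8 Examples—Slabs and Intersections of Half Spaces

We use the fact that a closed $m$-manifold with dual Stiefel–Whitney class $\bar w_j\ne0$ does not embed in $\mathbb R^{m+j}$ [16, §11]. In the first two examples, $m\ge16$ is a power of two and the density is uniform.

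**Slabs.** For unit vectors $w\in\mathbb R^{m+1}$, put

$$f_0(\pm w,x)=\tfrac14-(w\cdot x)^2.$$

Each region is an intersection of two half spaces. For nonzero $v\perp w$, the derivative $-2(w\cdot x)(v\cdot x)$ does not vanish identically on the decision boundary. We obtain a closed class with $C=\mathbb{RP}^m$.

Its double cover is a sphere, so the least number of parameters in an admissible parametrization is exactly $m+1$. However, $\bar w_{m-1}\ne0$. By theorem 6.6, the least number in a saddle free parametrization lies between $2m$ and $2m+2$. Excluding saddles nearly doubles the requirement, and the bound $2m+2$ is optimal to within two.

**Complex slabs.** For unit vectors $w\in\mathbb C^{m/2+1}$, put $f_0=\frac14-|\langle w,x\rangle|^2$. The same computation gives a closed class with $C=\mathbb{CP}^{m/2}$. This manifold is simply connected and has $\bar w_{m-2}\ne0$. Isolated true parameters therefore require $N\ge2m-1$.

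On the other hand, the Hopf bundle has total space $S^{m+1}$. With redundancy one, $m+2$ parameters suffice. Relaxing the isolation assumption C1 of [2] can thus nearly halve the number of parameters.

**Smoothed intersections.** The principal example of [2], with $l$ faces, is

$$f_0=1-\sum_{i=1}^lt_i,\qquad t_i=e^{-\beta(n_i\cdot x+1)}.$$

Assume $2\le l\le n$ and $le^{-\beta}<1$. Let $B$ be a nonempty compact permutation invariant set of parameters for which the $n_i$ are linearly independent and $\Gamma$ is nonempty. We check the hypotheses of corollary 6.5.

*Regularity.* For every parameter, $f_0$ is concave in $x$ and positive at the origin, so its gradient is nonzero on its zero set. It remains to show that it does not vanish identically on $\partial X$. This is clear if all normals are zero. Otherwise take a great circle starting opposite a longest normal, and continue the angle to imaginary values. The terms with that normal dominate, so $f_0$ is unbounded.

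*Nondegeneracy.* At a target, use the $t_i$ and the component $x^\perp$ orthogonal to the normals as coordinates. The zero set in $\mathbb R^n$ is the product of the open simplex $\sum t_i=1$ and $\mathbb R^{n-l}$. Analytic identities on $\Gamma$ extend to this connected set. A vanishing directional derivative has the form

$$\sum_it_i\Big(\sum_jv_{ij}(\log t_j+\beta)+v_i'\cdot x^\perp\Big)=0.$$

Varying $x^\perp$ gives $v_i'=0$. Letting $t_j\to0$ gives $v_{ij}=0$ for $i\ne j$. The unbounded derivative of $t_j\log t_j$ then gives $v_{jj}=0$.

*Identifiability.* For another parameter describing the same region, the terms $t_i'$ sum to 1 on this zero set. Being bounded there, they have the form

$$t_i'=e^{-\beta}\prod_j(e^\beta t_j)^{k_{ij}},\qquad k_{ij}\ge0.$$

Constant terms sum to less than 1. Approaching the $j$th vertex therefore shows that some nonconstant term depends on $t_j$ alone. The $l$ vertices account for all $l$ terms, and the value 1 at each vertex forces the exponent to be 1. So the normals are permuted.

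These regions therefore have an admissible parametrization with $\max\{ln+1,12\}$ parameters. This does not settle whether the original cost, with $ln$ parameters, has spurious minima.

## 9 Conclusions

For closed classes and $N\ge12$, the existence of an admissible parametrization is an embedding problem. With isolated true parameters, a finite cover of the class must embed in $\mathbb R^N$. With redundancy, a fibre bundle must embed. Once this condition holds, spurious local minima and attractors at infinity can be removed at no further cost in parameters.

Several questions remain.

- Does theorem 6.4 hold below dimension 12?
- Is the least number of parameters for a saddle free parametrization always within an additive constant of the embedding dimension of $C$? Theorem 6.6 determines only the worst case, to within two.
- What replaces fibre bundles when the class has singularities, as it does where two faces of a polytope merge?

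## Appendix

**Proof of lemma 3.1** Formula (2), and the convergence of all terms involving only first derivatives of $|\cdot|$ or its smoothings, follow from dominated convergence. The second derivatives of the smoothings are

$$\Psi_\varepsilon''(v)=\frac{2\varepsilon}{\pi(v^2+\varepsilon^2)},\qquad\Phi_\varepsilon''(v)=\frac{4\varepsilon^3}{\pi(v^2+\varepsilon^2)^2}.$$

Each has integral 2, and tends to zero uniformly away from $v=0$. Only a neighbourhood of the zero set therefore contributes to the remaining term.

Use a partition of unity there, and take $v=f_j(a_j,x)$ as one coordinate. As $j\to\infty$ and $v\to0$, the integral over the other coordinates converges by dominated convergence, because almost every point of the limiting zero set lies off $\partial X$. Its limit is the surface integral in (3).

This proves the convergence assertions. On an open set of regular parameters, the smoothed Hessians therefore converge locally uniformly, which proves (3). The same argument applied to $\int\psi\,\Psi_\varepsilon'(f)$ proves (4). ∎

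**Proof of lemma 6.2** By lemma 2.4, we may assume that $M$ and $\varpi$ are analytic. Put $Z(u)=\varpi^{-1}(Gb)$. We make four successive approximations, all uniform in $u$.

*Step 1: making the normal directions identifiable.* We need smooth functions $\phi_1,\dots,\phi_N$, supported in the interior of $X$, with the following property. For every $b\in B$, they and the $m$ partial derivatives of $f_0(b,\cdot)$ are linearly independent on $\Gamma(b)$.

By compactness, some bump function supported in the interior of $X$ is nonzero somewhere on each $\Gamma(b)$. Let $\mathcal Q$ consist of its products with polynomials of degree less than $K=2m+N$. Near any target, choose $K$ distinct points of $\Gamma(c)$, depending smoothly on $c$, at which the bump is nonzero. Members of $\mathcal Q$ take arbitrary values at these points.

Suppose $\phi_1,\dots,\phi_{i-1}$ have been chosen. Consider triples consisting of $c$, coefficients for the $m+i-1$ existing functions, and a member of $\mathcal Q$ agreeing with that combination at the $K$ points. These triples form a manifold of dimension

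$$2m+i-1+\dim\mathcal Q-K<\dim\mathcal Q.$$

Almost every member of $\mathcal Q$ is therefore a valid choice of $\phi_i$.

Let $\rho_1(\bar a,\nu,u)$ be the cost of $f_0(\varpi\bar a,x)+\nu\cdot\phi(x)$, which is regular for small $\nu$. Use local coordinates $(c,v,\nu)$, where $c=\varpi\bar a$ and $v$ runs along the fibre. By (3), the Hessian of $\rho_1$ in $(c,\nu)$ is positive definite on $Z(u)$. For small $\theta>0$, put

$$f_1=f_0(\varpi\bar a,x)+\theta\,\nu\cdot\phi(x),\qquad L_1=\alpha\,\rho_1(\bar a,\theta\nu,u)+F.$$

Then $L_1\to L$ in $C^2$ as $\theta\to0$. Call $\{r_0/4\le r\le r_0/2\}$ the *collar*. We claim that, for small $\theta$, every critical point of $L_1$ is either in $Z(u)$ or a strict saddle off the collar.

Take $\theta_j\to0$, $u_j\to u$, and critical points $a_j\to a$. Then $a$ is critical for $L(\cdot,u)$. If $a$ is one of the strict saddles in D2, the claim holds at $a_j$ for large $j$.

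Otherwise $r(a)<r_0$ and $c(a)=gb$ for some $g\in G$. Let

$$Y=(c-gb_j)\cdot\partial_c+\nu\cdot\partial_\nu,$$

and write $\tilde\rho=\rho_1(\bar a,\theta_j\nu,u_j)$. Convexity gives $Y\tilde\rho\ge\tilde\rho$ at $a_j$. By D1,

$$0=YL_1\ge(\alpha+Y\alpha)\,\tilde\rho,\qquad\alpha+Y\alpha>0.$$

Hence $\tilde\rho=0$, and strict convexity gives $a_j\in Z(u_j)$. This proves the claim. Fix a small $\theta$.

*Step 2: choosing an oscillation amplitude.* We will realize the term $F$ by adding a rapid oscillation to the discriminant. This is the dither device of nonlinear control [19]. For $t\ge0$, let

$$H(g,t)=\frac1{2\pi}\int_0^{2\pi}|g+t\sin v|\,dv=\begin{cases}|g|,&t\le|g|,\\ \frac2\pi\big(\sqrt{t^2-g^2}+g\arcsin(g/t)\big),&t>|g|.\end{cases}$$

The function $H$ is Lipschitz, and $C^1$ away from the origin. For $t>|g|$ it is smooth, with $\partial_tH>0$. Also,

$$H\big(v,\sqrt{v^2+\sigma^2}\big)=\Phi_\sigma(v)>|v|.$$

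Write $\ell(a,x,y)=h_0-yg_0$, so that $h_0\ge|g_0|$. Put

$$g=\alpha f_1+g_0,\qquad h=\alpha\Phi_\sigma(f_1)+h_0.$$

Then $h>|g|$ throughout $A\times X$. There is thus a unique smooth $T>|g|$ with $H(g,T)=h$. For $r\le r_0/2$, it equals $\alpha\sqrt{f_1^2+\sigma^2}$.

Let $\beta(a)\in[0,1]$ be smooth, equal to 0 on the inner side of the collar and to 1 on the outer side. Define

$$L_2=\int\big(H(g,\beta T)-y_bg\big)\,p.$$

On the inner side, $L_2=L_1$. On the outer side, $L_2=\int(h-y_bg)p$, which tends to $L_1$ in $C^2$ as $\sigma\to0$, by lemma 3.1.

On the collar, the parameter gradient of

$$H(g,\beta T)=\alpha H\big(f_1,\beta\sqrt{f_1^2+\sigma^2}\big)$$

is bounded independently of small $\sigma$. It converges to that of $\alpha|f_1|$, locally uniformly where $f_1\ne0$. Dominated convergence gives $L_2\to L_1$ in $C^1$ there.

Fix $\sigma$ small. Then $L_2$ has no critical point on the collar, has no trap on its outer side, and satisfies D3.

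*Step 3: adding the oscillation.* Put

$$f_2=g+\beta T\sin\lambda x_1,$$

and let $J_2$ be its cost. On the inner side, $f_2=\alpha f_1$ is regular and $J_2=L_1$.

On the collar, $f_2$ is thin for large $\lambda$. To see this, put $v=f_1/\sqrt{f_1^2+\sigma^2}$. The zero set is $\{v=-\beta\sin\lambda x_1\}$. If it had positive volume, all $x$-derivatives of the two sides would agree at some point. There

$$v=-\lambda^{-2}\partial_1^2v,\qquad\nabla_xv=-\lambda^{-2}\partial_1^2\nabla_xv.$$

For large $\lambda$, this contradicts the regularity of $f_1$.

On the outer side, $T>|g|$. For large $\lambda$, the zero set consists of graphs over $(x_2,\dots,x_n)$, one in each interval between consecutive extrema of the sine. On them,

$$|\partial_1f_2|=\lambda\sqrt{T^2-g^2}+O(1).$$

These graphs have curvature $O(1/\lambda)$. They therefore meet the unit sphere in null sets, since an intersection of positive surface measure would force second order contact somewhere. Thus $f_2$ is regular there.

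As $\lambda\to\infty$, the phase $\lambda x_1$ becomes equidistributed and independent of $x$. The set of pairs $(x,\vartheta)$ with $g+\beta T\sin\vartheta=0$ is null. Averaging in (2) therefore gives $J_2\to L_2$ in $C^1$. The convergence is uniform, because the argument applies along every convergent sequence of pairs $(a,u)$.

On the outer side we also need the Hessian. The first term of (3) tends, in the same way, to

$$\int\big(\partial_gH\,\nabla^2g+\partial_tH\,\nabla^2T-y_b\nabla^2g\big)\,p.$$

On the zero set, $\nabla f_2$ equals $\xi=\nabla g-(g/T)\nabla T$. Along lines parallel to the $x_1$ axis, the second term of (3) is a Riemann sum of mesh $\pi/\lambda$. Its limit is

$$\frac2\pi\int\frac{\xi\xi^\top}{\sqrt{T^2-g^2}}\,p.$$

By the formula for $H$, these two limits add up to $\nabla^2L_2$.

Fix $\lambda$ large. Then $f_2$ has all the properties of an admissible parametrization except analyticity.

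*Step 4: making the function analytic.* By lemma 2.4, extend $f_0(\varpi\bar a,x)$ to an analytic function $\bar f$, and choose analytic generators $\psi_i(a)$ of the ideal of $M$. Since $f_2=\bar f$ on $M$, Taylor's formula and a partition of unity give

$$f_2=\bar f+\sum_i\psi_i(a)\,v_i(a,x)$$

near $A\times X$, with $v_i$ smooth. Replace the $v_i$ by polynomials converging to them in $C^2$. This gives analytic functions $f^{(j)}\to f_2$ which agree with $f_2$ on $M$. Their costs therefore still vanish on $Z(u)$.

Let $a_j$ be a critical point for $f^{(j)}$ and $u_j$, with $(a_j,u_j)\to(a,u)$. By lemma 3.1, $a$ is critical for $J_2(\cdot,u)$, so $f_2(a,\cdot)$ is regular. For large $j$, $f^{(j)}(a_j,\cdot)$ has nonzero gradient on its zero set, and does not vanish identically on $\partial X$. Being analytic, it is regular, and the Hessians converge.

If $a$ is a strict saddle, so is $a_j$ for large $j$. If $a\in Z(u)$, the Hessians in $(c,\nu)$ are positive definite on a fixed neighbourhood of $a$. Since the costs attain their minimum on $Z(u_j)$, it follows that $a_j\in Z(u_j)$ and that the rank condition in A1 holds there.

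Condition A3 also persists. Hence $f^{(j)}$ is admissible for large $j$.

Finally, suppose that every critical point of the blueprint has $\rho=0$ and $r<r_0$. Then step 1 leaves only the critical points $Z(u)$, and steps 2 to 4 create no others. ∎
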